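# A Short Proof That Schulze Elections Resist Constructive Control by Deleting Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulze voting is a widely used rule that compares candidates along paths of pairwise majorities. Deciding whether a given candidate can be made a Schulze winner, or the unique Schulze winner, by deleting a limited number of candidates is NP-complete. Maushagen et al. [IJCAI 2024] proved this by repairing a reduction from 3SAT due to Menton and Singh [IJCAI 2013]. We give a short proof from Vertex Cover. It uses one candidate per vertex and two further candidates, leaves the budget unchanged, and handles both winner models at once. In an independent appendix, we show that destructive control by deleting candidates is also NP-complete in both models. Unless P = NP, this contradicts a polynomial-time result stated by Maushagen et al. for the nonunique-winner model.

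## 1 Introduction

Many organizations reach collective decisions with the Schulze method [Schulze, 2011]. Under this rule, a candidate may answer a direct defeat with a sufficiently strong chain of pairwise victories. Whether a candidate wins can therefore depend on who else is running.

*Electoral control* models an agent, the *chair*, who exploits such dependencies, for instance by removing candidates from the ballot. The control is *constructive* if she wants a given candidate to win and *destructive* if she wants to prevent this. A rule *resists* a type of control if it is NP-hard to decide whether she can succeed.

Our subject is the central resistance theorem of Maushagen et al. [2024, Theorems 1 and 2]: Constructive control by deleting candidates (CCDC) is NP-complete for Schulze elections, whether or not a shared victory counts as a success. Their proof encodes a formula by clause, literal, and negation candidates. Clause and negation candidates come in more copies than the chair can delete, and each winner model has its own list of votes.

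We prove the same theorem without gadgets or copies (see Table 1). The vertices of a graph become candidates, and the majority margins grow with the index of the vertex. If two adjacent vertices remain, the one with the smaller index uses the margin of the other to defeat the chair's favorite. The chair must therefore delete a vertex cover, and doing so suffices.

| | Maushagen et al. [2024] | Section 3 |
|---|---|---|
| Reduction from | 3SAT | Vertex Cover |
| Candidates besides $p$ and $a$ | clause, literal, negation | vertex |
| Number of candidates | $(r+1)(r+g)+3r+2$ | $n+2$ |
| Copies to prevent deletion | yes | no |
| Families of votes | nine | four |
| Lists of votes | one per winner model | one |

*Table 1: The two reductions to Schulze-CCDC. The formula has $r$ clauses and $g$ complementary pairs of literal occurrences. The graph has $n$ vertices.*

Section 4 derives the known consequences for replacing candidates and for exact candidate control in Schulze elections. Maushagen et al. [2024, Theorem 4] also state that the destructive deletion problem is in P in the nonunique-winner model. Appendix A shows that this cannot hold unless P = NP. We do not revisit their results on voter control or on ranked pairs.

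**Related Work:** The complexity of control was first studied by Bartholdi et al. [1992], and Hemaspaandra et al. [2007] added the destructive goal. Chen et al. [2025] survey the area. For Schulze elections, Parkes and Xia [2012] proved resistance to constructive control by adding candidates, and Hemaspaandra et al. [2013] gave a reduction from Hitting Set for that problem. Cechlárová et al. [2026] study the related setting in which each party nominates one candidate.

The closest work is the reduction of Menton and Singh [2013] and its correction by Maushagen et al. [2024], which is the only earlier proof of the theorem that we know of. From Menton and Singh we take the auxiliary candidate $a$, through which the favorite reaches the others. They also use paths to the favorite to prevent certain candidates from running together. Maushagen et al. set such paths against weaker paths in the opposite direction, and so do we. What we add is the use of margins that depend on the vertex. A vertex candidate then acts as the rival itself, so no separate candidates are needed for the constraints. The votes are built as by McGarvey [1953].

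## 2 Preliminaries

We mostly follow the notation of Maushagen et al. [2024] and write $[n]=\{1,\dots,n\}$. An *election* $(C,V)$ consists of a finite set $C$ of candidates and a list $V$ of votes, each a strict linear order of $C$. For distinct $c,d\in C$, the *margin* $D(c,d)$ is the number of votes preferring $c$ to $d$ minus the number preferring $d$ to $c$. The *weighted majority graph* (WMG) is the complete directed graph on $C$ in which the edge $(c,d)$ has weight $D(c,d)$. Deleting candidates does not change the weights among those who remain.

Let $W(c,d)$ denote the pair of votes
$$c\;d\;\overrightarrow{R}\qquad\text{and}\qquad\overleftarrow{R}\;c\;d,$$
where $R=C\setminus\{c,d\}$ is listed once in a fixed order and once in reverse. This pair contributes $2$ to $D(c,d)$, $-2$ to $D(d,c)$, and $0$ to every other margin.

**Schulze:** The *strength* of a path in the WMG is the smallest weight on it. Let $P(c,d)$ be the largest strength of a path from $c$ to $d$. Candidate $c$ is a *winner* if $P(c,d)\ge P(d,c)$ for all $d\ne c$. If all these inequalities are strict, $c$ is the unique winner. The values $P(c,d)$, and hence the winners, can be computed in polynomial time by a variant of the Floyd–Warshall algorithm [Schulze, 2011].

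> **Schulze-Constructive Control by Deleting Candidates (Schulze-CCDC)**
>
> **Given:** An election $(C,V)$, a favorite $p\in C$, and a deletion limit $\ell\in\mathbb N$.
>
> **Question:** Does $p$ win after the deletion of some set of at most $\ell$ other candidates?

In the *nonunique-winner model*, $p$ has to be a winner. In the *unique-winner model*, $p$ has to be the only winner. We reduce from the following NP-complete problem [Karp, 1972].

> **Vertex Cover**
>
> **Given:** A simple undirected graph $H=([n],F)$ with $n\geq 1$, and $k\in\mathbb N$.
>
> **Question:** Is there a set $S\subseteq[n]$ with $|S|\le k$ that meets every edge in $F$?

## 3 Making a Schulze Winner by Deleting Candidates Is Hard

**Theorem 1.** *Schulze-CCDC is NP-complete, in the unique-winner model as well as in the nonunique-winner model.*

*Proof.* The problem is in NP, since we can guess the deleted candidates and compute the winners.

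Given a Vertex Cover instance $(H,k)$ with $H=([n],F)$, take the candidates $p,a,c_1,\dots,c_n$, the deletion limit $k$, and the following $O(n^3)$ votes:

| | # | preferences | for each | resulting margin |
|---|---|---|---|---|
| (A) | $2n$ | $W(p,a)$ | | $D(p,a)=4n$ |
| (B) | $2j$ | $W(a,c_j)$ | $j\in[n]$ | $D(a,c_j)=4j$ |
| (C) | $2j$ | $W(c_i,c_j)$ | $\{i,j\}\in F$ with $i<j$ | $D(c_i,c_j)=4j$ |
| (D) | $2j-1$ | $W(c_j,p)$ | $j\in[n]$ | $D(c_j,p)=4j-2$ |

The last column lists all edges of positive weight (see Figure 1). Below, $P$ always refers to the election after deletion.

Suppose that $S$ is a vertex cover with $|S|\le k$, and delete the candidates $c_i$ with $i\in S$. No edge of type (C) remains, so the only positive edge leaving a remaining $c_j$ is $(c_j,p)$. Together with the path $p\to a\to c_j$, this gives
$$P(c_j,p)\le 4j-2<4j\le P(p,c_j).$$
Every edge entering $p$ has weight below $4n$, so also $P(a,p)<4n\le P(p,a)$. Hence $p$ is the unique winner.

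Conversely, suppose that $p$ is a winner after at most $k$ deletions. Assume that both $c_i$ and $c_j$ remain for some $\{i,j\}\in F$ with $i<j$. Every edge entering $c_i$ has weight at most $4i$, while the path $c_i\to c_j\to p$ has strength $4j-2$. Thus
$$P(p,c_i)\le 4i<4j-2\le P(c_i,p),$$
a contradiction. Hence $\{i \mid c_i\text{ is deleted}\}$ is a vertex cover of size at most $k$.

The first direction yields a unique winner and the second assumes only a winner, so the reduction is correct in both models. ∎

```
                 4i            4i-2
            +---------> c_i ----------+
      4n    |            |            v
  p ------> a            | 4j         p
            |            v            ^
            +---------> c_j ----------+
                 4j            4j-2
```

*Figure 1: The positive edges associated with $\{i,j\}\in F$, where $i<j$. Candidate $p$ is drawn twice.*

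The earlier reduction has margins bounded by a constant. This is not part of the theorem, but our proof can provide it too, because it only needs adjacent vertices to carry different numbers. Vertex Cover remains NP-complete on graphs of maximum degree three [Garey et al., 1976]. Greedily compute a proper coloring $\chi\colon[n]\to[4]$ of such a graph. In the multiplicities, replace $j$ by $\chi(j)$ and $n$ by $4$, and in (C) replace $i<j$ by $\chi(i)<\chi(j)$. The same argument applies, and all margins are at most $16$.

## 4 Replacing Candidates and Exact Candidate Control

Suppose now that the votes also rank a set $B$ of unregistered candidates. In constructive control by replacing candidates (CCRC), the chair deletes at most $\ell$ members of $C\setminus\{p\}$ and adds equally many members of $B$. In its exact version (ECCRC), she replaces exactly $\ell$ candidates. In ECCAC+DC, she adds exactly $\ell_{AC}$ members of $B$ and deletes exactly $\ell_{DC}$ members of $C\setminus\{p\}$.

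Padding with bottom-ranked candidates, as in Loreggia et al. [2015] and Maushagen et al. [2024], recovers the Schulze cases of Corollaries 1 and 2 of the latter paper.

**Corollary 1.** *For Schulze elections, CCRC, ECCRC, and ECCAC+DC are NP-complete in both winner models.*

*Proof.* Membership in NP follows as before. In the reduction above we may assume $k\le n$. Append a set $B$ of $k$ unregistered candidates to the bottom of every vote, and set all limits to $k$. Every edge from $B$ to $C$ is negative. Hence no path of positive strength between members of $C$ visits $B$, and all inequalities in the proof of Theorem 1 remain valid. Moreover, $P(p,b)>0>P(b,p)$ for every added $b\in B$.

A vertex cover of size at most $k$ extends to one of size exactly $k$. Replacing its candidates by $B$ makes $p$ the unique winner. Conversely, if $p$ is a winner, the deleted candidates yield a vertex cover of size at most $k$ as before. ∎

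## 5 Conclusion and Future Work

A single reduction from Vertex Cover shows that Schulze elections resist constructive control by deleting candidates in both winner models. Each lower bound on a path strength in the proof comes from a path of at most two edges, and each upper bound from a first or last edge. Our reduction uses an unbounded number of voters, and it would be interesting to find an equally short one with a constant number. It also gives no evidence against fixed-parameter tractability in the deletion limit, since Vertex Cover is fixed-parameter tractable in $k$.

## Ethical Statement

These results concern worst-case complexity. They should not be read as a guarantee that any particular Schulze election is safe from control.

## Appendix A: Schulze Also Resists Destructive Control by Deleting Candidates

None of the proofs above depends on this appendix. In Schulze-DCDC, the chair may delete at most $\ell$ candidates other than a given candidate $d$. In the nonunique-winner model, she succeeds if $d$ is then not a winner. In the unique-winner model, she succeeds if $d$ is then not the unique winner.

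The reduction below uses a path that chooses one endpoint of every edge and pays for the vertices it chooses. Chechik et al. [2012] use this idea for the secluded path problem.

**Theorem 2.** *Schulze-DCDC is NP-complete in both winner models.*

*Proof.* Membership in NP follows as before. Let $(H,k)$ be a Vertex Cover instance with vertex set $[n]$ and edges $e_1,\dots,e_t$, where we may assume $t\ge1$. Set $\ell=k(t+1)+t$. The candidates are

- $c$, $d$, and $z$,
- a set $X_s=\{x_{s,i}\mid i\in e_s\}$ of two candidates for each $s\in[t]$,
- a set $A_i$ of $t+1$ candidates for each $i\in[n]$, and
- two sets $Y$ and $Z$ of $\ell+1$ candidates each.

Let $X=\bigcup_s X_s$ and $Q=\{c\}\cup Y\cup\bigcup_i A_i$. Using the pairs $W(\cdot,\cdot)$, we create in polynomial time exactly the following positive edges. An arrow between sets stands for all edges from the first set to the second.

| weight | edges |
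|---|---|
| $6$ | $c\to X_1\to\dots\to X_t\to Z\to z$ |
| $6$ | $d\to X\cup Z$ |
| $6$ | $x_{s,i}\to A_i$ for $s\in[t]$ and $i\in e_s$ |
| $6$ | $A_i\to c\to Y\to A_i$ for $i\in[n]$ |
| $4$ | $z\to d$ |
| $2$ | $d\to Q$ |

Suppose that $S$ is a vertex cover with $|S|\le k$. Delete $A_i$ for all $i\in S$. For each $s$, choose $i_s\in e_s\cap S$ and delete the member of $X_s$ other than $x_{s,i_s}$. These are at most $\ell$ deletions. No edge from $X$ to any $A_i$ of weight $6$ remains, so every edge entering $Q$ has weight at most $2$, and $P(d,c)\le2$. A path from $c$ through $x_{1,i_1},\dots,x_{t,i_t}$, a member of $Z$, and $z$ to $d$ has strength $4$. Thus $d$ is not a winner.

Conversely, suppose that $d$ is not the unique winner after at most $\ell$ deletions. Then some remaining $q\ne d$ satisfies $P(q,d)\ge P(d,q)$. Every edge entering $d$ has weight at most $4$, so

$$\text{there is no path of strength 6 from } d \text{ to } q. \tag{1}$$

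Both $Y$ and $Z$ retain a member. In particular, $d$ has a path of strength $6$ to every remaining member of $X\cup Z\cup\{z\}$. Hence $q\in Q$, and so $P(q,d)\ge P(d,q)\ge2$.

Take a simple path of positive strength from $q$ to $d$. Read backward from $d$, it must visit $z,Z,X_t,\dots,X_1,c$ in turn. So $c$ remains, and so does some $x_{s,i_s}\in X_s$ for each $s$. Furthermore, either $q=c$, or $c$ has a path of strength $6$ to $q$, directly or through $Y$.

If some $x_{s,i}$ and a member of $A_i$ both remained, then $d\to x_{s,i}\to A_i\to c$ would give a path of strength $6$ from $d$ to $c$, and hence to $q$. This contradicts (1). Thus each $A_{i_s}$ is deleted entirely. The vertex cover $S=\{i_1,\dots,i_t\}$ therefore satisfies
$$|S|(t+1)\le\ell<(k+1)(t+1),$$
so $|S|\le k$. As in Theorem 1, the two directions together cover both winner models. ∎

The algorithm of Maushagen et al. [2024, Theorem 4] relies on their Theorem 3 to restrict the search to deletion sets whose members all directly beat one common rival. This restriction can lose every solution within the deletion limit. Apply our construction to the single edge $\{1,2\}$ with $k=1$, so that $\ell=3$. By the proof above, the successful deletion sets are exactly $A_1\cup\{x_{1,2}\}$ and $A_2\cup\{x_{1,1}\}$. The members of $A_1\cup A_2$ directly beat only $c$, whereas neither $x_{1,1}$ nor $x_{1,2}$ directly beats $c$. So neither set has the required form.
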